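# Exact Memory–Sample Exponents for Many-Body Correlations with Persistent Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver who keeps $k$ qubits coherent for an entire experiment can perform measurements far more complicated than storing part of one copy and comparing it with the next. Existing lower bounds for low-weight observables leave room for such measurements to be exponentially better, because they are governed by a rank-constrained profile that two-copy protocols do not attain.

We close this gap at small additive error. For products of $w$ local observables on $n$ subsystems, we prove a composition theorem that bounds the copy complexity by $w$-th powers of two one-body invariants. It allows arbitrary entanglement, adaptive instruments, unlimited classical records and one shared persistent memory. For every symmetric local Pauli family, protocols that clear their memory after two copies attain the same exponent. In particular, weight-$w$ Pauli strings need

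$$
2^{o(w)}\cdot 3^w\min\{\epsilon^{-2},\ \epsilon^{-4}(1+2k/n)^{-w}\}
$$

copies, no more and no fewer. This holds for $k\le n$, $\log n\ll w\le n^{1/4}$, and $\epsilon$ between $2^{-O(w)}$ and an explicit threshold $2^{-o(w)}$.

The proof first replaces a fixed signal by independent random signs. It then combines the sunflower lemma with monogamy of entanglement.

## 1 Introduction

Predicting many expectation values of an unknown state is a basic task in quantum experiments. Its cost in copies depends strongly on what the receiver can store. All weight-$w$ Pauli observables can be estimated to error $\epsilon$ from about $3^w/\epsilon^2$ copies without quantum memory [6]. With room for a full copy, about $1/\epsilon^4$ copies suffice [4, 7]. A realistic receiver lies between these extremes: it has $k$ qubits, and it may keep them coherent for as long as it likes.

Tao and Shen [1] proved lower bounds in this model from the observable matrices alone. Their central quantity is a *linear profile*, the largest average of $\operatorname{Tr}(TGTG)$ over normalized $T\succeq0$ of rank at most $2^k$. They also asked for a composition theorem that derives the cost of cross correlations from invariants of the individual subsystems.

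In subsequent work [3] they settled weight-$w$ Paulis for receivers that clear their memory after every second copy. There the answer is governed by the average of $\operatorname{Tr}(TGTG)^2$, which is exponentially smaller than the linear profile. For persistent memory the gap between the two quantities remained open. At $k=n/2$, the known lower bound is no better than $1/\epsilon^2$, while the best known protocol uses about $\min\{3^w/\epsilon^2,(3/2)^w/\epsilon^4\}$ copies.

The gap has a physical meaning. The linear profile measures how much information about an observable can *enter* the memory. The squared profile measures how much a second copy can *extract*. A long-lived register might combine many copies and recover the difference. We show that, at the level of exponents, it does not.

- **A composition theorem.** For any local family of traceless reflections, we bound the cost of its $w$-point correlations by the $w$-th powers of a memoryless invariant and a squared one-body profile. The memory enters the profile only through the ratio $k/n$.
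- **Optimality of two-copy protocols.** For symmetric local Pauli families, including Majorana operators of fixed degree within each subsystem, this lower bound has the correct exponent.
- **The law for weight-$w$ Paulis.** For qubits the profile has a closed form, and partial Bell sampling is optimal against persistent memory throughout the range of our theorem.

Section 2 states the results, Section 3 describes the argument, and Sections 4–5 cover earlier work and preliminaries. Sections 6–8 prove the lower bound. Section 9 gives the matching protocols.

## 2 Main results

A receiver obtains independent copies of $\rho$. On each arrival it applies an arbitrary instrument to the copy and its memory, chosen from the classical record so far. It retains a quantum system of dimension at most $K=2^k$. We write $N^*$ for the least worst-case number of copies that estimates all requested expectations to error $\epsilon$, with probability at least $2/3$, for every $\rho$. This is the model of [1].

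### 2.1 A composition theorem with shared memory

Let $\mathcal A=\{G_1,\dots,G_L\}$ be a family of traceless Hermitian reflections on $\mathbb C^q$. On $n$ sites of dimension $q$, let $G_{i,a}$ denote $G_a$ acting on site $i$. We request the family $\mathcal A_{n,w}$ of all products $G_{i_1,a_1}\cdots G_{i_w,a_w}$ on $w$ distinct sites.

**Definition 2.1 (One-body invariants).** Write $z_T(G)=\operatorname{Tr}(TGTG)$, and define

$$
\zeta=\max_{\|v\|=1}\frac1L\sum_{a}\langle v,G_av\rangle^2,
\qquad
\xi(\kappa)=\sup_{r,\,T}\ \frac1{rL}\sum_{i=1}^r\sum_{a}z_T(G_{i,a})^2 .
$$

The supremum is over $r\ge1$ and matrices $T\succeq0$ on $r$ sites with $\operatorname{Tr}T^2=1$ and $\operatorname{rank}T\le2^{\kappa r}$.

Both quantities lie in $[1/L,1]$, as products of eigenvectors of $G_1$ show. Neither depends on $w$ or $\epsilon$.

**Theorem 2.2 (Composition).** *Fix $\mathcal A$ and a constant $A>0$. Let $w\le n^{1/4}$ and $k\ge0$. Put $g=w^{2/3}+w/\sqrt{\log_2n}$, and suppose*

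$$
2^{-Aw}\le\epsilon\le\frac{2^{-g}}{\sqrt{k+1}} . \tag{1}
$$

*Then the family $\mathcal A_{n,w}$ satisfies*

$$
N^*\ \ge\ 2^{-o(w)}\min\left\{\frac{1}{(k+1)\,\epsilon^{2}\,\zeta^{w}},\ \frac{1}{(k+1)^2\,\epsilon^{4}\,\xi(k/n)^{w}}\right\}. \tag{2}
$$

*The $o(w)$ term is uniform in $n$, $k$ and $\epsilon$ as $w\to\infty$.*

Note that $g=o(w)$. For $k\le n$ and $w\le(\log_2n)^{3/2}$, the upper limit in (1) is inverse polynomial in $n$.

### 2.2 Optimality of two-copy protocols

Call $\mathcal A$ a *symmetric Pauli family* if its members are Pauli strings and the unitaries preserving $\pm\mathcal A$ permute them transitively, up to sign. Examples are $\{X,Y,Z\}$, all nonidentity Paulis on $b$ qubits, and the Majorana monomials of a fixed degree on a fixed number of modes. Quadratic Majoranas give the $w$-party version of the cross correlations in [1].

**Theorem 2.3 (Exact exponent).** *Let $\mathcal A$ be a symmetric Pauli family. Consider a sequence of parameters satisfying $w\le n^{1/4}$, $\log(n+k)=o(w)$ and (1). Suppose that $k/n\to\kappa\in[0,\infty]$ and $w^{-1}\log_2(1/\epsilon)\to\alpha$. Then*

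$$
\frac{\log_2N^*}{w}\ \longrightarrow\ \min\{\,2\alpha-\log_2\zeta,\ \ 4\alpha-\log_2\xi(\kappa)\,\},
$$

*where $\xi(\infty)=1$. The limit is attained by protocols that clear their quantum memory after at most two copies.*

### 2.3 Pauli correlations of growing weight

For $\mathcal A=\{X,Y,Z\}$ we have $\zeta=1/3$ and $\xi(\kappa)=(1+2\kappa)/3$ for $0\le\kappa\le1$.

**Corollary 2.4 (Weight-$w$ Paulis).** *Let $k\le n$, $\log n=o(w)$ and $w\le n^{1/4}$, and assume (1). Then*

$$
N^*=2^{\pm o(w)}\cdot3^w\min\left\{\frac1{\epsilon^2},\ \frac1{\epsilon^4(1+2k/n)^w}\right\}.
$$

*If instead $w=\lceil c\log_2n\rceil$, $k=\lfloor\kappa n\rfloor$ and $\epsilon=n^{-\beta}$, with constants $c>0$, $0\le\kappa\le1$ and $\beta>1/2$, then*

$$
n^{E-2-o(1)}\le N^*\le n^{E+o(1)},\qquad
E=\min\Big\{2\beta+c\log_23,\ 4\beta+c\log_2\tfrac3{1+2\kappa}\Big\}.
$$

Our results do not cover constant $\epsilon$. At logarithmic weight they determine the exponent of $n$ only to within an additive $2$.

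## 3 Proof ideas

### 3.1 Replacing a fixed signal by random signs

The usual test compares $I/D$ with $(I+\theta P)/D$, where $P$ is a hidden requested observable. Under the alternative the memory state depends on $P$, and this dependence is the main obstacle to sharp bounds.

Suppose instead that copy $t$ were $(I+\theta\sigma_tP)/D$, with independent uniform signs $\sigma_t$. Every copy would be maximally mixed on average, so the receiver would behave exactly as under the null. We would only need to bound what its record reveals about the signs.

Identical copies cannot supply independent signs. They can supply signs that are almost independent on small sets, at the price of $o(w)$ tensor factors of the hidden observable. Section 6 shows that a receiver with $k$ qubits cannot exploit the remaining dependence once the signal is small.

### 3.2 Reducing prediction to a few copies

A final record corresponds to a vector $\psi$ on $N$ copies, with Schmidt rank at most $K$ across each cut in time. We picture the copies as rows and the sites as columns. The information in the record is controlled by how well the value of $P$ on one row can be predicted from a sparse random set of other rows.

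For one fixed set of rows, a correlation is bounded by the squared profile, because both its first and its last row pass through the memory. The difficulty is that a predictor may use many rows at once.

If too many sparse sets predict well, the sunflower lemma finds several of them that overlap only in a small core. Their disjoint petals can be measured in different bases simultaneously. The petals then give no advantage from knowing the basis, and only correlations within the core remain.

### 3.3 Passing from one site to $w$ sites

The sunflower argument concerns a single column. We place the hidden sites in $w$ groups of columns and remove one group at a time by a martingale inequality. Each group contributes one factor of the one-body invariant. No product assumption on $\psi$ is needed.

## 4 Related work

**Property estimation with bounded memory.** Exponential separations between measurements with and without memory appear in [5, 7]. Chen, Gong and Ye [4] determined the trade-off for the complete Pauli family when the memory is cleared after a few copies. Recent tight bounds concern tomography with bounded batches [8] and stabilizer testing with limited memory [9].

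**Low-weight Paulis.** The persistent-memory bound of [1] degrades when $K$ approaches the number of observables. The companion paper [2] obtains the simultaneous-estimation logarithm for $k=O(\log n)$.

The closest work is [3]. It introduces partial Bell sampling, proves it optimal among two-copy protocols, and extends the persistent lower bound to linear memory. That bound involves $u(x)=1+4\sqrt{p(1-p)}$, where $p\le1/2$ has binary entropy $\min\{x,1\}$. It also contains a transfer term $\alpha_*$, which weakens it at small $\epsilon$. The same paper shows that the linear profile itself grows like $(u(k/n)/3)^w$, so it cannot yield the two-copy rate.

| Memory | Copies for weight-$w$ Paulis, $\kappa=k/n$ | Source |
|---|---|---|
| Persistent, $k=O(\log n)$, $w=O(\log n)$ | $3^w/\epsilon^2$, tight | [1, 2] |
| Cleared every two copies | $3^w\min\{\epsilon^{-2},\epsilon^{-4}(1+2\kappa)^{-w}\}$, tight | [3] |
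| Persistent | at least $3^w/(\epsilon^2u(2\kappa)^w+\epsilon\alpha_*)$ | [3] |
| Persistent, under (1), $w\gg\log n$ | $3^w\min\{\epsilon^{-2},\epsilon^{-4}(1+2\kappa)^{-w}\}$, tight | Corollary 2.4 |

*Table 1. Factors $2^{o(w)}$ and logarithms are omitted. At $\kappa=0.01$, $u(2\kappa)\approx1.17$ while $1+2\kappa=1.02$. For $\kappa\ge1/2$, $u(2\kappa)=3$. The bound of [3] remains the applicable one at constant accuracy.*

**Pseudorandomness and sunflowers.** Section 6 adapts the "bounded independence plus noise" method of Haramaty, Lee and Viola [11] and Forbes and Kelley [10]. It uses backward effects as in [1], a stopping rule in the spirit of Raz [12], and the iterated Khintchine inequality of Haagerup and Pisier [14].

Section 7 uses the spread lemma [15, 16] and the comparison of noise with erasures [19, 20]. Measuring disjoint systems in different bases is the monogamy argument of Terhal, Doherty and Schwab [17]. Conditioning on measured sites follows Brandão and Harrow [18].

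## 5 Preliminaries

### 5.1 Records and Schmidt rank

For a binary test we may assume that every instrument has finitely many outcomes. Indeed, in each round the completeness relation and the acceptance effect are integrals in a finite-dimensional space. Carathéodory's theorem, applied from the last round backward, replaces them by finite sums.

We may also record all Kraus indices, start from a pure memory state, and end with a rank-one measurement whose outcome is recorded. The complete record $y$ then has a POVM element proportional to $|\psi_y\rangle\langle\psi_y|$.

The unit vector $\psi_y$ has Schmidt rank at most $K$ across every cut $\{1,\dots,t\}\mid\{t+1,\dots,N\}$, because the product of Kraus operators factors through the memory. Call a unit vector with this property *admissible*. Projective measurements on individual rows preserve admissibility.

For a sign vector $s$, write $s_S=\prod_{t\in S}s_t$. Information is measured in nats.

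### 5.2 Results used without proof

**(F1) Matrix Khintchine inequality [13].** There is an absolute $C_0\ge1$ with the following property. For $a\times b$ matrices $M_i$, independent uniform signs $\sigma_i$ and $p\ge\max\{2,\ln(a+b)\}$,

$$
\Big(\mathbb E\big\|\textstyle\sum_i\sigma_iM_i\big\|^p\Big)^{1/p}\le C_0\sqrt p\,\Big(\big\|\textstyle\sum_iM_iM_i^*\big\|^{1/2}+\big\|\textstyle\sum_iM_i^*M_i\big\|^{1/2}\Big).
$$

Here $\|\cdot\|$ is the operator norm.

**(F2) Spread lemma [15, 16].** There is an absolute $C_2$ with the following property. Let $B$ be a random subset of $[N]$, $N\ge2$, with $\Pr[J\subseteq B]\le\Delta^{-|J|}$ for all $J$. Let $W$ contain each element independently with probability at least $C_2(\ln N)/\Delta$. Then, with probability at least $1/2$, $W$ contains a set in the support of $B$.

**(F3) Monotonicity of affinity [22].** For density matrices, $\operatorname{Tr}\sqrt\omega\sqrt{\omega'}$ does not decrease under a partial trace.

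**(F4) Noisy Hausdorff–Young inequality [3, Theorem 2].** Let $\Sigma$ be an $r$-qubit Pauli string with independent factors, each equal to $X$, $Y$ or $Z$ with probability $x/4$ apiece and to $I$ otherwise, where $0\le x\le1$. Put $\vartheta=-\log_2(1-x/2)$. Then every operator $T$ satisfies

$$
\mathbb E\,|2^{-r}\operatorname{Tr}(T^*\Sigma T\Sigma)|^2\le\|T\|_{4/(2+\vartheta)}^4,
$$

where Schatten norms use the normalized trace. We use this only to evaluate $\xi$ for qubits.

**(F5) Sign recovery [4, Theorem 2].** Suppose the absolute values of $M$ Pauli expectations are known to error $\epsilon$. Then single-copy measurements on $O(\epsilon^{-4}\log M)$ copies estimate the signed values to error $3\epsilon$, with probability at least $9/10$.

## 6 From a fixed signal to random signs

Fix a receiver using $N\ge2$ copies, a traceless reflection $P$, and numbers $0<\theta_0,\eta\le1$. We compare three experiments.

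- In the *null experiment*, every copy is $I/D$.
- In the *random-sign experiment*, copy $t$ is $(I+\theta_0\sigma_tP)/D$, with $\sigma$ uniform in $\{\pm1\}^N$. Let $I_P$ be the mutual information between $\sigma$ and the complete record.
- In the *pattern experiment*, copy $t$ is $(I+\eta\theta_0s_tP)/D$, for a random sign vector $s$.

For $d\ge1$, call $s$ *$d$-balanced* if $\sum_{1\le|S|\le2d}|\mathbb E s_S|\le1$. Put

$$
p=k+d\log_2N+10,\qquad C_1=2eC_0,\qquad\nu=C_1\eta\sqrt p .
$$

**Proposition 6.1 (Sign randomization).** *If $s$ is $d$-balanced and $\nu\le1/3$, then*

$$
\Pr_{\rm pattern}[\text{accept}]-\Pr_{\rm null}[\text{accept}]\le3\sqrt{2I_P}+\eta+4N\nu^d+0.01 .
$$

### 6.1 Moments of a matrix polynomial

**Lemma 6.2.** *Let $s$ be $d$-balanced, and let $F_s$ be $K\times K$ contractions. For $u\le N$ and $0\le\ell\le d$,*

$$
\Big(\mathbb E_\sigma\Big\|\mathbb E_s\Big[F_s\sum_{S\subseteq[u],\,|S|=\ell}s_S\sigma_S\Big]\Big\|^p\Big)^{1/p}\le2(C_1\sqrt p)^\ell .
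$$

*Proof.* The case $\ell=0$ is immediate. Otherwise, color $[u]$ uniformly at random with $\ell$ colors, giving classes $J_1,\dots,J_\ell$. A fixed $\ell$-set meets every class with probability $\ell!/\ell^\ell\ge e^{-\ell}$. By the triangle inequality, it suffices to fix a coloring and bound the $L^p$ norm of

$$
\mathbb E_s\Big[F_s\prod_{c=1}^\ell\sum_{t\in J_c}s_t\sigma_t\Big]
$$

by $2(2C_0\sqrt p)^\ell$.

Apply (F1) to the signs of one class at a time. Each application replaces a random sum by the block row and the block column of its coefficients. All dimensions stay at most $KN^d$, so our choice of $p$ is large enough.

After $\ell$ steps we have a factor $(C_0\sqrt p)^\ell$ and $2^\ell$ deterministic matrices. Each has the form $\mathbb E_s[\phi(s)\phi'(s)^{\mathsf T}\otimes F_s]$, where each of $\phi$ and $\phi'$ lists distinct characters $s_S$ with $|S|\le d$.

By balance, the matrix $\mathbb E\,\phi\phi^{\mathsf T}$ has absolute row sums at most $2$, so its norm is at most $2$. The same holds for $\phi'$. Cauchy–Schwarz then bounds each of the $2^\ell$ matrices by $2$. ∎

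### 6.2 A truncated backward test

*Proof of Proposition 6.1.* At history $h$, let $\Phi_{h,x}$ be the instrument branch with outcome $x$. For a source $(I+c\theta_0P)/D$, this branch acts on the memory as $\mathcal N_{h,x}+c\,\mathcal G_{h,x}$, for fixed linear maps $\mathcal N_{h,x}$ and $\mathcal G_{h,x}$.

Let $\omega_h(\sigma)$ be the unnormalized memory state in the random-sign experiment. It depends only on the first $|h|$ signs. The number $\pi_h=\mathbb E_\sigma\operatorname{Tr}\omega_h(\sigma)$ is the null probability of $h$.

Let $F_{s,h}$ be the acceptance effect on the memory when the pattern experiment continues from $h$. For $|h|=u-1$,

$$
F_{s,h}=\sum_x(\mathcal N_{h,x}^*+\eta s_u\mathcal G_{h,x}^*)(F_{s,hx}).
$$

Define the truncated test

$$
Y_h(\sigma)=\mathbb E_s\Big[F_{s,h}\sum_{S\subseteq[|h|],\ |S|<d}\eta^{|S|}s_S\sigma_S\Big].
$$

At the root, $\operatorname{Tr}(\omega_\varnothing Y_\varnothing)$ is the acceptance probability of the pattern experiment. At a leaf, $F_{s,h}$ does not depend on $s$. Balance then shows that $Y_h$ is this effect multiplied by a scalar in $[1-\eta,1+\eta]$.

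Separating the sets $S$ according to whether they contain $u$ gives, for $|h|=u-1$,

$$
Y_h(\sigma)=\mathbb E_{\sigma_u}\sum_x(\mathcal N_{h,x}^*+\sigma_u\mathcal G_{h,x}^*)\big(Y_{hx}(\sigma)\big)+E_h(\sigma), \tag{3}
$$

where

$$
E_h(\sigma)=\eta^d\,\mathbb E_s\Big[s_u\sum_x\mathcal G_{h,x}^*(F_{s,hx})\sum_{S\subseteq[u-1],\,|S|=d-1}s_S\sigma_S\Big].
$$

The operator $\sum_x\mathcal G_{h,x}^*(F_{s,hx})$ is half the difference of two effects, so it is a contraction. Lemma 6.2 therefore gives $\mathbb E_\sigma\|E_h\|\le2\nu^d$.

Let $W_h(\sigma)$ be the norm of the part of $Y_h$ with $S\ne\varnothing$. The same lemma gives $(\mathbb EW_h^p)^{1/p}\le2\nu/(1-\nu)\le1$. Pointwise,

$$
\|Y_h\|\le1+W_h\le3+2(W_h/2)^p. \tag{4}
$$

Now *stop* the random-sign experiment at the first history for which $\operatorname{Tr}\omega_h(\sigma)>2\pi_h$. Pair (3) with $\omega_h(\sigma)$ on all unstopped pairs $(h,\sigma)$, and telescope. The pattern acceptance probability becomes a sum of three contributions.

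*Unstopped leaves.* These contribute at most $\Pr_{\rm null}[\text{accept}]+\eta$.

*Remainders.* Before stopping we have $\operatorname{Tr}\omega_h\le2\pi_h$. The terms $E_h$ thus contribute at most $4\nu^d$ per round.

*Stopped histories.* If the process stops at $hx$, then $h$ was unstopped, so $\omega_h\preceq2\pi_hI$. The source is at most $2I/D$, and hence

$$
\operatorname{Tr}\omega_{hx}(\sigma)\le4\pi_h\operatorname{Tr}\mathcal N_{h,x}(I).
$$

The right side does not depend on $\sigma$, and it sums to at most $4K$ in each round. By (4), stopped histories contribute at most

$$
3\Pr[\text{stop}]+8KN2^{-p}\le3\Pr[\text{stop}]+0.01 .
$$

Finally, the stopping event is at least twice as likely under the joint law of signs and record as under the product of their marginals. Its probability is therefore at most twice the total variation distance between these laws. Pinsker's inequality bounds this by $\sqrt{2I_P}$. ∎

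## 7 The information carried by random signs

**Proposition 7.1 (Information bound).** *Fix a constant $A'$. Suppose each copy has $n'$ sites, with $n-2n^{3/4}\le n'\le n$. Let $w\le n^{1/4}$, $2\le N\le2^{A'w}$ and $\lambda=\theta_0^2\le2^{-w^{2/3}/2}$. For $P$ uniform in $\mathcal A_{n',w}$,*

$$
\mathbb E_PI_P\le2^{o(w)}N\big(\lambda\zeta^w+\lambda^2\xi(k/n)^w\big).
$$

Throughout this section $w$ is sufficiently large, and

$$
m=w^2,\qquad\delta=w^{-1/4},\qquad d=\lceil4w^{1/3}\log_2L\rceil,\qquad
\varrho=\max\Big\{\zeta,\frac{\xi(k/n)}{1-3n^{-1/4}}\Big\}.
$$

### 7.1 Reduction to a prediction problem

The law of the record $y$ does not depend on $P$. Given $y$, the posterior of $\sigma$ is

$$
2^{-N}\Big\langle\psi_y\Big|\bigotimes_t(I+\theta_0\sigma_tP)\Big|\psi_y\Big\rangle .
$$

To sample it, measure $P$ on every row of $\psi_y$, obtaining signs $\chi_t$. Then multiply each $\chi_t$ by an independent sign of mean $\theta_0$.

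A sign of mean $b$ has relative entropy at most $b^2$ from uniform. By the chain rule, the relative entropy of the posterior from uniform is at most

$$
\lambda\sum_t\mathbb E\big[\mathbb E(\chi_t\mid\sigma_1,\dots,\sigma_{t-1})^2\big].
$$

We replace each $\sigma_r$, one at a time, by an observation that reveals $\chi_r$ with probability $\lambda$ and is blank otherwise. Condition on all the other observations. Regression on a two-valued variable is linear, so $\sigma_r$ increases the expected squared conditional mean by

$$
\frac{\lambda\operatorname{Cov}(\chi_t,\chi_r)^2}{1-\lambda(\mathbb E\chi_r)^2}.
$$

The new observation increases it by $\lambda\operatorname{Cov}(\chi_t,\chi_r)^2/(1-(\mathbb E\chi_r)^2)$, which is at least as large. Both increments vanish if $\chi_r$ is constant.

Fix an admissible $\psi$ and a row $t$. Let $R$ contain each element of $[t-1]$ independently with probability $\lambda$. Put $\beta_{P,R}=\mathbb E(\chi_t\mid(\chi_r)_{r\in R})$, with value $0$ on impossible outcomes. It remains to prove

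$$
\mathcal J:=\mathbb E_{P,R}\,\mathbb E\,\beta_{P,R}^2\le2^{o(w)}(\zeta^w+\lambda\varrho^w). \tag{5}
$$

### 7.2 Correlations within one column

For a set $S$ of rows, let $G^S_{i,a}$ apply $G_{i,a}$ to every row in $S$.

**Lemma 7.2.** *Let $\phi$ be admissible, and let $\Omega$ be a set of at least $n-3n^{3/4}$ sites. The average of $\langle\phi|G_{i,a}^S|\phi\rangle^2$ over $i\in\Omega$ and $a\in[L]$ is at most $\zeta$ if $|S|=1$. It is at most $\varrho$ for every nonempty $S$.*

*Proof.* The first claim follows from the definition of $\zeta$ and convexity.

Suppose $|S|\ge2$, and let $r<r'$ be the first and last rows of $S$. Measure all rows outside $[r,r']$ in a basis. By convexity it suffices to treat the resulting pure state. Its marginals $\omega$ and $\omega'$ on rows $r$ and $r'$ have rank at most $K$.

Write $G=G_{i,a}$ and $G^S_{i,a}=G\otimes U$, where $U$ acts on rows $r+1,\dots,r'$. Let $\tilde\omega$ be the marginal on those rows, and let $\mu_b$ be the squared Schmidt coefficients across this cut. In the Schmidt bases,

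$$
\langle G\otimes U\rangle^2=\Big(\sum_{b,c}\sqrt{\mu_b\mu_c}\,G_{bc}U_{bc}\Big)^2\le z_{\sqrt\omega}(G)\,z_{\sqrt{\tilde\omega}}(U).
$$

The last factor is the affinity between $\tilde\omega$ and $U\tilde\omega U$. Trace out every row except $r'$ and apply (F3), which bounds it by $z_{\sqrt{\omega'}}(G)$. Thus

$$
\langle G_{i,a}^S\rangle^2\le\tfrac12z_{\sqrt\omega}(G_{i,a})^2+\tfrac12z_{\sqrt{\omega'}}(G_{i,a})^2 .
$$

Pad both marginals to $n$ sites with pure states. Averaging over $a$ and summing over $i$ gives at most $n\,\xi(k/n)$. Divide by $|\Omega|$. ∎

We now build a random array of columns, arranged in $w$ groups of $m$. Choose $wm$ distinct uniformly random sites, and give each an independent uniform letter $a\in[L]$. At each chosen site, measure the corresponding observable on every row of $\psi$. A *column* consists of its site, its letter and its $N$ outcomes.

Fix disjoint row sets $S\ne\varnothing$ and $B$. For column $i$ of group $j$, let $c_{j,i}$ be the product of its outcomes on $S$. Let $y_{j,i}$ consist of its site, its letter and its outcomes on $B$. Let $\mathcal F_{j,i}$ be generated by all other groups together with the first $i-1$ columns of group $j$. Define

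$$
\mu_{j,i}=\mathbb E(c_{j,i}\mid\mathcal F_{j,i},y_{j,i}),\qquad
\Phi_j(S,B)=\frac1m\sum_{i=1}^m\mathbb E(\mu_{j,i}^2\mid\mathcal F_{j,i}).
$$

The quantity $\Phi_j(S,B)$ is a function of the array. It measures how well rows $B$ predict the parity on $S$ within one column.

**Lemma 7.3 (Monogamy).** *For every array, every $j$, and all pairwise disjoint $B_1,\dots,B_L$ disjoint from $S$,*

$$
\frac1L\sum_{e=1}^L\Phi_j(S,B_e)\le\begin{cases}\zeta,&|S|=1,\\ \varrho,&|S|\ge1.\end{cases}
$$

*Proof.* Given $\mathcal F_{j,i}$, the state is admissible. The next site is uniform in a set $\Omega$ of at least $n'-wm\ge n-3n^{3/4}$ unused sites.

Identify letters with $\mathbb Z_L$, and fix a shift $\ell\in\mathbb Z_L$. For each $e$, measure letter $e+\ell$ at every unused site of every row in $B_e$. These measurements act on distinct systems and leave an admissible state $\phi$.

Their outcomes include everything seen by the predictor that uses rows $B_e$, a given site $i'$ and letter $e+\ell$. By Jensen's inequality, the expected squared conditional mean for that predictor is at most $\mathbb E\langle\phi|G_{i',e+\ell}^S|\phi\rangle^2$.

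As $e$ varies, each letter occurs once. Average over $i'$ and $e$, and apply Lemma 7.2. Averaging over $\ell$ then covers every pair of a set $B_e$ and a letter equally often. Finally, average over $i$. ∎

### 7.3 A small core of rows

Fix the array. Call $H\subseteq R$ a *core* of $R$ if $|H|\le d$ and

$$
\Phi_j(S,R\setminus H)\le\varrho\quad\text{for all }j\text{ and all nonempty }S\subseteq H\cup\{t\}.
$$

**Lemma 7.4.** *For every array,*

$$
\Pr_R\big[\max_j\Phi_j(\{t\},R)>\zeta\big]\le2Lw\lambda,
\qquad
\Pr_R[R\text{ has no core}]\le L^{-w}.
$$

*Proof.* We can couple $\lfloor1/\lambda\rfloor$ copies of $R$ so that they are pairwise disjoint. By Lemma 7.3, for each $j$ fewer than $L$ of them have $\Phi_j(\{t\},\cdot)>\zeta$. This proves the first bound.

For the second, put $r=Lw2^{d+1}$ and $\Delta=2C_2r\ln N$. Then $\Delta=2^{O(w^{1/3})}$, so $\Delta\lambda\le2^{-w^{2/3}/4}$ and $(\Delta\lambda)^d\le L^{-w}$.

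Suppose that $R$ has no core with probability $\pi>(\Delta\lambda)^d$. Let $Q$ be the law of $R$ conditioned on this event. Choose $H$ to maximize $\Delta^{|H|}Q(H\subseteq R)$. Comparison with the empty set gives

$$
1\le\Delta^{|H|}Q(H\subseteq R)\le(\Delta\lambda)^{|H|}/\pi,
$$

and hence $|H|\le d$. By maximality, the law of $R\setminus H$ under $Q$, conditioned on $H\subseteq R$, satisfies the hypothesis of (F2).

Color the rows uniformly with $2r$ colors. By (F2), each color class contains a set in the support of this law with probability at least $1/2$. Some coloring therefore yields pairwise disjoint sets $B_1,\dots,B_r$, disjoint from $H\cup\{t\}$, such that no $H\cup B_e$ has a core.

In particular, $H$ is not a core of $H\cup B_e$. So each $e$ has a pair $(j,S)$ with $S\subseteq H\cup\{t\}$ and $\Phi_j(S,B_e)>\varrho$. There are fewer than $w2^{d+1}$ possible pairs, so $L$ of the sets share one. This contradicts Lemma 7.3. ∎

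### 7.4 Removing one group at a time

A tuple $U\in[m]^w$ selects one column from each group. Let $\chi_r^U$ be the product of the selected outcomes on row $r$, and put $\chi_S^U=\prod_{r\in S}\chi_r^U$. Write $\mathbb E_U$ for the uniform average over tuples, and $\|\cdot\|_2$ for the corresponding norm.

**Lemma 7.5.** *Fix disjoint $S\ne\varnothing$ and $B$. Fix a function $f$ of $w$ arguments with $|f|\le1$, and put $f(U)=f(y_{1,U_1},\dots,y_{w,U_w})$. With probability at least $1-e^{-w^{3/2}/3}$ over the array,*

$$
|\mathbb E_U\,\chi_S^Uf(U)|\le\big(\max_j\Phi_j(S,B)+4\delta\big)^{w/2}\|f\|_2+L^{-w}.
$$

*Proof.* For $0\le j\le w$, define

$$
f_j(U_1,\dots,U_j)=\mathbb E_{U_{j+1},\dots,U_w}\Big[f(U)\prod_{l>j}c_{l,U_l}\Big].
$$

Then $f_w=f$, and $f_0$ is the correlation to be bounded.

Fix $j$ and $U_1,\dots,U_{j-1}$, and put $b_i=f_j(U_1,\dots,U_{j-1},i)$. The number $b_i\in[-1,1]$ is determined by the other groups and $y_{j,i}$. Hence $M=\sum_i(c_{j,i}-\mu_{j,i})b_i$ is a martingale sum.

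With $V=\sum_ib_i^2\le m$, Hoeffding's lemma gives $\mathbb E\,e^{xM-x^2V/2}\le1$ for every real $x$. Following the method of mixtures [21], average over a centered Gaussian $x$ of variance $1/V_0$, where $V_0=mw^{-w}$. This yields

$$
\mathbb E\left[\sqrt{\frac{V_0}{V+V_0}}\exp\frac{M^2}{2(V+V_0)}\right]\le1 .
$$

Consequently $M^2\le\delta^2m(V+V_0)$, except with probability $\sqrt{2w^w}\,e^{-\delta^2m/2}$. Azuma's inequality also gives $m^{-1}\sum_i\mu_{j,i}^2\le\Phi_j(S,B)+\delta$, except with probability $e^{-\delta^2m/2}$.

There are at most $wm^w=e^{O(w\log w)}$ choices of $j$ and $U_1,\dots,U_{j-1}$, while $\delta^2m=w^{3/2}$. So both bounds hold for all choices with the stated probability.

On that event, Cauchy–Schwarz gives

$$
f_{j-1}(U_1,\dots,U_{j-1})^2=\Big(\frac1m\sum_i\mu_{j,i}b_i+\frac Mm\Big)^2\le(\Phi_j(S,B)+4\delta)\Big(\frac Vm+w^{-w}\Big).
$$

Averaging shows that $\|f_{j-1}\|_2^2\le(\Phi_j(S,B)+4\delta)(\|f_j\|_2^2+w^{-w})$. Iterate over $j$. The additive errors total at most $w2^ww^{-w}\le L^{-2w}$. Take square roots. ∎

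### 7.5 Completing the information bound

*Proof of Proposition 7.1.* For each fixed $U$, the product $P(U)$ of the selected observables is uniform in $\mathcal A_{n',w}$. The signs $\chi_r^U$ have the law of measuring $P(U)$ on every row. Let $\beta_U$ be the predictor $\beta_{P(U),R}$ evaluated on these signs, and put

$$
\Gamma=\mathbb E_U[2\chi_t^U\beta_U-\beta_U^2].
$$

Then $\Gamma\le1$, and its expectation over the array and $R$ is $\mathcal J$.

Let $H\subseteq R$. For $b\in\{\pm1\}^H$, let $f_b(U)$ be the predictor evaluated with the signs on $H$ replaced by $b$. It is a fixed function of the data $y_{j,U_j}$ for $B=R\setminus H$. Expanding the indicator that the signs on $H$ equal $b$ gives

$$
\Gamma=\mathbb E_b\,\mathbb E_U\Big[-f_b^2+2\sum_{S\subseteq H}b_S\chi^U_{S\cup\{t\}}f_b-\sum_{\varnothing\ne S\subseteq H}b_S\chi_S^Uf_b^2\Big], \tag{6}
$$

where $b$ is uniform.

For each fixed $R$, apply Lemma 7.5 to every $H\subseteq R$ with $|H|\le d$, every nonempty $S\subseteq H\cup\{t\}$, and all the functions $f_b$ and $f_b^2$. There are $2^{O(w^{4/3})}$ applications. All of them succeed except with probability at most $L^{-w}$.

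Suppose they succeed. Suppose also that $\Phi_j(S,R\setminus H)\le x$ for all $j$ and all such $S$, where $x\ge1/L$. Since $\|f_b^2\|_2\le\|f_b\|_2$, equation (6) gives

$$
\Gamma\le\mathbb E_b\Big[-\|f_b\|_2^2+3\cdot2^{|H|}\big((x+4\delta)^{w/2}\|f_b\|_2+L^{-w}\big)\Big]\le6\cdot4^{|H|}(x+4\delta)^w .
$$

If $\max_j\Phi_j(\{t\},R)\le\zeta$, use this with $H=\varnothing$ and $x=\zeta$. Otherwise use a core of $R$, if one exists, and $x=\varrho$. Lemma 7.4 now yields

$$
\mathcal J\le6(\zeta+4\delta)^w+12Lw\lambda\,4^d(\varrho+4\delta)^w+2L^{-w}.
$$

Because $\zeta,\varrho\ge1/L$, $\delta=o(1)$ and $d=o(w)$, this proves (5). Summing over $t$ and averaging over $y$ gives $\mathbb E_PI_P\le2^{o(w)}N\lambda(\zeta^w+\lambda\varrho^w)$. Finally, $\varrho^w=O(\zeta^w+\xi(k/n)^w)$ and $\lambda\le1$. ∎

## 8 Proof of the composition theorem

*Proof of Theorem 2.2.* Consider a successful estimator using $N\ge2$ copies. We may assume $N\le L^w2^{2Aw}$, since otherwise (2) already holds. Set

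$$
\eta=\frac{2^{-g/2}}{\sqrt{k+1}},\qquad\theta_0=\frac{3\epsilon}{\eta},\qquad
d=\Big\lceil\frac{3\log_2(400N)}g\Big\rceil,\qquad
w_0=\Big\lceil\frac{4\log_2(100N^{2d})}{\log_2n}\Big\rceil .
$$

Then $d=O(w/g)=O(\sqrt{\log n})$ and $w_0=o(w)$. In Proposition 6.1 we have $p=O((k+1)w^2)$. For large $w$, this gives $\nu\le2^{-g/3}$, $4N\nu^d\le0.01$ and $\eta\le0.01$.

Reserve $w_0$ disjoint groups of $\lceil\sqrt n\rceil$ *label sites*. They occupy at most $2n^{3/4}$ sites in total. Let $V$ contain one uniformly random site from each group, and let $Z_V$ apply $G_1$ to the sites of $V$. Independently, let $P$ be a uniform $(w-w_0)$-point observable on the remaining $n'$ sites.

The product $Z_V\otimes P$ is requested. Accepting when some estimate exceeds $3\epsilon/2$ in absolute value distinguishes

$$
\rho_{V,P}=\frac{I+3\epsilon\,Z_V\otimes P}{q^n}
$$

from the maximally mixed state with advantage at least $1/3$.

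For a sign vector $v$ on the label sites, put $\gamma_v=\bigotimes_i(I+v_iG_1)/q$. With $v$ uniform,

$$
\rho_{V,P}=\mathbb E_v\Big[\gamma_v\otimes\frac{I+3\epsilon\,v_VP}{q^{n'}}\Big].
$$

The maximally mixed state has the same decomposition without the signal term.

Draw independent vectors $v^{(1)},\dots,v^{(N)}$ and give them to the receiver, which can then prepare the label sites itself. For fixed vectors we obtain a receiver on $n'$ sites with the same memory. It faces the pattern experiment with $s_t=v^{(t)}_V$, where the randomness of $s$ comes from $V$.

For a nonempty set $S$ of rows, $\mathbb E_Vs_S$ is a product of $w_0$ independent averages of $\lceil\sqrt n\rceil$ uniform signs. Its second moment over the vectors is at most $n^{-w_0/2}$. Therefore

$$
\mathbb E_{v^{(1)},\dots,v^{(N)}}\sum_{1\le|S|\le2d}|\mathbb E_Vs_S|\le N^{2d}n^{-w_0/4}\le0.01 .
$$

By Markov's inequality, the pattern is $d$-balanced with probability at least $0.99$. Hence some fixed choice of the vectors gives a balanced pattern and an advantage, averaged over $V$ and $P$, of at least $0.32$.

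Proposition 6.1 and Jensen's inequality give

$$
0.32\le3\sqrt{2\,\mathbb E_PI_P}+0.03,
$$

so $\mathbb E_PI_P\ge0.004$.

On the other hand, $\lambda=\theta_0^2=9(k+1)2^g\epsilon^2\le9\cdot2^{-g}$ by (1). Thus Proposition 7.1 applies with weight $w-w_0$. Restoring the full weight costs at most a factor $L^{w_0}=2^{o(w)}$, and $2^g=2^{o(w)}$. We obtain

$$
0.004\le2^{o(w)}N\big((k+1)\epsilon^2\zeta^w+(k+1)^2\epsilon^4\xi(k/n)^w\big),
$$

which implies (2). ∎

## 9 Two-copy protocols and the one-body profile

### 9.1 Estimators and costs

We use Pauli-covariant measurements, as in [4].

**Proposition 9.1.** *Let $\mathcal A$ be a symmetric Pauli family. Fix $\kappa'\ge0$ and $0<\xi'<\xi(\kappa')$. For $n$ sufficiently large, $w\le n^{1/4}$ and $k\ge\kappa'n$,*

$$
O\big(\log|\mathcal A_{n,w}|\cdot\min\{\epsilon^{-2}\zeta^{-w},\ \epsilon^{-4}(\xi')^{-w}\}\big)
$$

*copies suffice, with the memory cleared after at most two copies.*

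*Proof.* Put $D=q^n$ and $\mu_P=\operatorname{Tr}(P\rho)$. For Pauli strings, let $\epsilon_{P,Q}=\pm1$ be the commutation sign. Then $\sum_Q\epsilon_{P,Q}\,Q\rho Q=D\mu_PP$.

Choose $T_0$ on $r$ sites, feasible in Definition 2.1 for $\kappa'$, with value at least $\xi'$. Take $\lfloor n/r\rfloor$ tensor copies of $T_0$, and put pure states on the leftover sites. Permute the sites at random, and apply an independent uniformly random symmetry of $\mathcal A$ at each site.

The resulting $T$ has rank at most $K$. The sites of a fixed requested $P$ fall into distinct complete blocks with probability $1-O(w^2r/n)$. Given this, their positions and letters are independent and uniform. Hence $\mathbb E\,z_T(P)^2\ge(\xi')^w/2$.

On the first copy, apply the instrument with Kraus operators $TQ/\sqrt D$, indexed by Pauli strings $Q$. Its output fits in the memory. Measure that output and the second copy in the Bell basis, with outcome $Q'$. The identity above gives

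$$
\mathbb E[\epsilon_{P,Q}\epsilon_{P,Q'}\mid T]=\pm\mu_P^2\,z_T(P),
$$

with a known sign depending only on $P$.

Multiplying by $\pm z_T(P)/\mathbb Ez_T(P)^2$ gives an unbiased estimator of $\mu_P^2$, with second moment at most $2(\xi')^{-w}$. Median-of-means estimates every $\mu_P^2$ to error $\epsilon^2/9$, and hence every $|\mu_P|$ to error $\epsilon/3$. Then (F5) recovers the signs within the stated budget.

For the memoryless bound, let $\phi$ be a product of states attaining $\zeta$, each rotated by an independent random symmetry. Measure the POVM $\{Q\phi Q/D\}$. Then $\mathbb E[\epsilon_{P,Q}\mid\phi]=\mu_P\operatorname{Tr}(P\phi)$ and $\mathbb E\operatorname{Tr}(P\phi)^2=\zeta^w$. The same reweighting and median-of-means argument applies. ∎

### 9.2 Evaluating the profile

**Lemma 9.2.** *The function $\xi$ is continuous on $(0,\infty)$ and equals $1$ for $\kappa\ge\log_2q$. It satisfies $\xi(\kappa)\le\zeta+\sqrt{2\kappa}$. For $\mathcal A=\{X,Y,Z\}$ and $0\le\kappa\le1$, it equals $(1+2\kappa)/3$.*

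*Proof.* The function is nondecreasing. It is midpoint concave, since we can tensor powers of two feasible matrices on equally many sites. It is therefore continuous on $(0,\infty)$. Taking $T$ proportional to the identity gives the value $1$.

For the upper bound, view $T$ as a bipartite pure state, so that $z_T(G)=\langle G\otimes G^{\mathsf T}\rangle$. Measure the sites of the first party in order, using uniform random letters. Each measurement lowers the expected entropy of the second party by the mutual information between that party and the outcome. These informations sum to at most $\kappa r$.

By Pinsker's inequality, the conditional covariance of $G_{i,a}$ and $G_{i,a}^{\mathsf T}$ is at most $\sqrt{2\kappa}$ on average. By Cauchy–Schwarz, the product of their conditional means averages to at most $\zeta$. Since $0\le z_T\le1$, the bound follows.

For qubits, apply (F4) to $2^{r/2}T$. Hölder's inequality bounds its right side by

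$$
(\operatorname{rank}T/2^r)^{\vartheta}\le(1-x/2)^{r(1-\kappa)} .
$$

The left side is $1-\frac x4\sum_{i,a}(1-z_T(G_{i,a})^2)+O(x^2)$. Letting $x\downarrow0$ gives $\sum_{i,a}z_T(G_{i,a})^2\le r(1+2\kappa)$.

Conversely, take $T$ proportional to the identity on $\lfloor\kappa r\rfloor$ qubits and to $|0\rangle\langle0|$ on the others, and let $r\to\infty$. ∎

*Proof of Theorem 2.3 and Corollary 2.4.* Under the hypotheses of Theorem 2.3, both $k+1$ and $\log|\mathcal A_{n,w}|$ are $2^{o(w)}$. For $\kappa>0$, Theorem 2.2 and Proposition 9.1 give the same exponent, by continuity of $\xi$. For $\kappa=0$, Lemma 9.2 gives $\xi(k/n)\le\zeta+o(1)$, and the memoryless protocol attains the exponent.

The first claim of the corollary follows by inserting the qubit values and passing to subsequences along which $k/n$ and $w^{-1}\log_2(1/\epsilon)$ converge. For the second claim, $g=o(\log n)$, so (1) holds for large $n$. The factor $(k+1)^2$ in (2) is $O(n^2)$. ∎

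## 10 Discussion

The squared profile, previously known to govern two-copy protocols, also governs persistent memory for these families. The reason appears in Section 7. At small signal, predictions that gain from quantum memory rely on a small core of copies, and a correlation within that core must both enter and leave the register.

Three limitations remain.

- **Accuracy.** Condition (1) is used to truncate the expansion in Section 6 and to make the row sets in Section 7 sparse. We do not know whether the same exponent holds at constant accuracy.
- **Logarithmic weight.** The factor $(k+1)^2$ arises because Lemma 6.2 allows the whole memory to be devoted to one hidden observable. Removing it would determine the exponent at $w=\Theta(\log n)$.
- **Other local families.** The profile $\xi$ is a supremum over the number of sites, and we have evaluated it only for qubits. Our composition theorem also requires $w$ to grow, so it does not settle the case of two large subsystems considered in [1].

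## 11 Conclusion

For many-body correlations at small additive error, the copy exponent under persistent memory is determined by two one-body invariants. Protocols that retain quantum information for a single step already attain it. For weight-$w$ Pauli observables, the better of classical shadows and partial Bell sampling is optimal up to subexponential factors throughout the range of Corollary 2.4.
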